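\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Prob}{P}
\DeclareMathOperator{\Var}{Var}
\newcommand{\ind}[1]{\mathbb{I}\{#1\}}
\newcommand{\nb}{\mathcal{N}}
\newcommand{\T}{\mathbf{T}_n}
\newcommand{\dW}{\mathbf{d}_W}

\begin{document}
\title{How much cross-sectional dependence can the kernel specification test tolerate?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a necessary and sufficient condition for the kernel specification test to keep its i.i.d.\ null distribution under unobserved cross-sectional dependence. Suppose that dependence is negligible outside neighbourhoods of size $\eta\ge2$, the errors have bounded conditional moments of order $p\ge4$, and the $d$-dimensional regressors are bounded, with bounded joint densities up to order eight. For a compactly supported kernel with bandwidth $b\to0$, and under regularity conditions on the design and the parametric fit, the statistic is asymptotically standard normal in every such model if and only if
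\[
n^2b^d\to\infty\quad\text{and}\quad \min\{n\eta b^d,\ b^{-d/2}(\eta b^d)^{1-2/p}\}\to0 .
\]
When only the second condition fails, we construct null models that are rejected with probability arbitrarily close to one. Densities up to order four suffice if $\eta=O(\sqrt n)$, and four cannot be replaced by three. Under balanced two-way clustering, the worst-case size is one for every conventional bandwidth ($nb^d\to\infty$), while an explicit range of smaller bandwidths gives the correct size.
\end{abstract}

\section{Introduction}
\subsection{The specification test}
A sample drawn from a network or a clustered population contains dependent observations, and the researcher often cannot say which ones they are. Procedures that stay valid when the dependence is ignored are therefore valuable. One candidate is the test of Zheng (1996) and Fan and Li (1996) for the hypothesis $\E[Y_i\mid Z_i]=g(Z_i,\gamma_0)$, with $Z_i\in\mathbb R^d$. Given residuals $\hat u_i=Y_i-g(Z_i,\hat\gamma)$, it rejects when
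\begin{equation}\label{eq:T}
\T=\frac{\sum_{i\ne k}\hat u_i\hat u_kK_{ik}}{\big(2\sum_{i\ne k}\hat u_i^2\hat u_k^2K_{ik}^2\big)^{1/2}},\qquad K_{ik}=K\Big(\frac{Z_i-Z_k}{b}\Big),
\end{equation}
exceeds a standard normal quantile. The numerator is a degenerate U-statistic up to estimation error. The denominator is the standard error that one would use for independent data.

Liu (2026, Theorem 4.1) proves that $\T$ remains asymptotically standard normal under cross-sectional dependence. That theorem assumes geometric mixing and polynomially growing neighbourhoods, so each observation effectively depends on at most a power of $\log n$ others. It also requires $b^d\asymp n^{-\alpha}$ with $\alpha$ below a threshold smaller than one. The simulations in the same paper show accurate size under two-way clustering, where each observation depends on about $\sqrt n$ others. This suggests that much more dependence could be allowed. We determine how much.

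\subsection{Bandwidth and sparsity}
Let $\eta$ bound the size of the dependence neighbourhoods. Under the assumptions of Section~\ref{sec:model}, with bounded errors, the test is valid for all models exactly when
\[
\eta^2\ll b^{-d}\ll n^2 .
\]
With $p\ge4$ conditional moments, $b^d\asymp n^{-\alpha}$ for some $\alpha>0$, and $\eta\asymp n^\kappa$, it is valid for all models exactly when
\begin{equation}\label{eq:phase}
\alpha<2\quad\text{and}\quad \kappa<\max\Big\{\alpha-1,\ \frac{p-4}{2p-4}\,\alpha\Big\}.
\end{equation}
Sufficiency uses bounded joint densities of the regressors up to order four if $\eta=O(\sqrt n)$, and up to order eight otherwise. Necessity already holds for i.i.d.\ uniform regressors.

Every $\eta=o(n)$ is therefore tolerated by some bandwidth, with no knowledge of the network beyond a bound on $\eta$. On the other hand, no bandwidth covered by Liu's theorem is safe under balanced two-way clustering. The failure does not require a contrived model. If the errors in the balanced version of Liu's simulation design are multiplied by any bounded non-constant function of the regressor, the rejection probability tends to one.

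\subsection{Cross-sectional dependence}
For independent data, normal limits for statistics such as \eqref{eq:T} go back to Hall (1984) and de Jong (1987). Very small bandwidths, subject to $n^2b^d\to\infty$, appear in Jammalamadaka and Janson (1986) and Cattaneo, Crump and Jansson (2014). Robinson (1983) shows that kernel localisation can remove the effect of weak serial dependence, and Fan and Li (1999) treat specification tests for absolutely regular time series. Graham, Niu and Powell (2024) study the competition between a bandwidth term and a dependence term in dyadic density estimation. Other specification tests have been developed for spatial data by Gupta and Qu (2024) and for dyadic data by Hounyo, Lin and Song (2026).

Recent normal approximations for locally dependent sums include Janisch and Leh\'ericy (2024) and Cai, Shao and Zhang (2026). Tsyawo (2026) treats clustered U-statistics through their leading projection. The closest result to ours is the Wasserstein bound for degenerate U-statistics in Liu (2026, Theorem 3.5). For the present kernel, with bounded errors and a common regressor density, it contains the terms
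\[
\{\eta^7/(nb^d)\}^{1/2}+\eta^2b^{d/2},
\]
so it can vanish only if $\eta=o(n^{1/11})$. With bounded densities up to order eight we obtain $\eta b^{d/2}+(nb^{d/2})^{-1}$ instead. We know of no earlier necessary and sufficient condition for this test under cross-sectional dependence.

Our use of Stein's method follows Barbour, Karo\'nski and Ruci\'nski (1989) and Liu (2026). From the latter we also take the grouping of indices into connected components. The gain comes from counting these components jointly with those of a second graph, formed by the kernel factors.

\subsection*{Overview}
Section~\ref{sec:model} states the assumptions. Section~\ref{sec:theory} gives the characterisation, the counterexamples and the rate. Section~\ref{sec:twoway} treats two-way clustering, and Section~\ref{sec:conclusion} concludes. All proofs are in the Appendix.

\subsection*{Notations}
Positive constants $c,C$ do not depend on $n$. We write $a_n\lesssim a_n'$ if $a_n\le Ca_n'$ for large $n$, $a_n\asymp a_n'$ if this holds in both directions, and $a_n\ll a_n'$ if $a_n/a_n'\to0$. Convergence in distribution is denoted by $\rightsquigarrow$, and the Wasserstein distance by $\dW$. Sums over pairs of nodes are over ordered pairs. We put $B=b^d$, assume $b\to0$ throughout, and set $\T=0$ when its denominator vanishes.

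\section{Model setup}\label{sec:model}
\subsection{Dependence, errors and regressors}
Let $u_i=Y_i-g(Z_i,\gamma_0)$ and $X_i=(u_i,Z_i)$, for $i$ in a set of $n$ nodes with a distance $\mathbf d$. For a radius $m=m(n)$, write $i\sim k$ if $\mathbf d(i,k)\le m$, and let $\nb_i=\{k:k\sim i\}$. In particular $i\in\nb_i$. Neither $\mathbf d$ nor $m$ is observed.

Fix integers $2\le\eta=\eta(n)\le n$, a moment order $p\in[4,\infty]$ and a density order $\ell$.

\begin{assumption}\label{as:dep}
For all $i$, $|\nb_i|\le\eta$. For each set $A$ of at most four nodes, the $\beta$-mixing coefficient between $(X_i:i\in A)$ and $(X_k:k\notin\bigcup_{i\in A}\nb_i)$ is at most $Cn^{-8}$.
\end{assumption}

\begin{assumption}\label{as:err}
Almost surely, $\E[u_i\mid Z_i]=0$, $\E[u_i^2\mid Z_i]\ge c$ and $\E[|u_i|^p\mid Z_i]\le C$. For $p=\infty$, the last condition means $|u_i|\le C$.
\end{assumption}

\begin{assumption}\label{as:reg}
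The regressors lie in $[0,1]^d$. Any $\ell$ or fewer of them, with distinct indices, have a joint density bounded by $C$. For $i\ne k$ we have $\E K^2((Z_i-\tilde Z_k)/b)\ge cB$, where $\tilde Z_k$ is a copy of $Z_k$ independent of $Z_i$.
\end{assumption}

The last requirement says that the supports overlap. It holds for small $b$ if the marginal densities are bounded below on a common cube.

\subsection{Examples}
\begin{example}[Random fields]
Suppose that balls of radius $m$ contain $O(m^{C})$ nodes and that the coefficients in Assumption~\ref{as:dep} decay geometrically in $m$. Then $m$ can be a multiple of $\log n$, and $\eta$ is at most a power of $\log n$.
\end{example}
\begin{example}[Dependency graphs]
If sets of nodes with no link between them are independent, we can take $\eta$ to be the maximal degree plus one. Independent clusters of size at most $\eta$ are a special case.
\end{example}
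\begin{example}[Balanced two-way clustering]\label{ex:two}
Let $n=J^2$ observations form a $J\times J$ array, in which two sets that share no row and no column are independent. Then $\eta=2J-1$.
\end{example}

\subsection{Kernel and parametric fit}
Throughout, $K$ is a fixed symmetric probability density with compact support, bounded by $\bar K$, such that $K\ge k_0>0$ on some cube $[-r_0,r_0]^d$.

\begin{assumption}\label{as:fit}
The first two derivatives of $g(z,\gamma)$ in the finite-dimensional parameter $\gamma$ are bounded for $z\in[0,1]^d$ and $\gamma$ near $\gamma_0$. Moreover $|\hat\gamma-\gamma_0|=O_p(\sqrt{\eta/n})$.
\end{assumption}

This is the rate of a sample mean under Assumption~\ref{as:dep}, so root-$n$ consistency is not required. We call a sequence of models and estimators \emph{admissible} if Assumptions~\ref{as:dep}--\ref{as:fit} hold for large $n$ with some constants.

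These conditions and those of Liu (2026) are not nested. We need no smoothness of the densities and no restriction on how neighbourhoods grow with the radius. In return we use bounded regressors, a compactly supported kernel, conditional moments, and mixing coefficients for four nodes instead of two.

\section{Theoretical results}\label{sec:theory}
\subsection{The region of validity}
The effect of dependence on the test is measured by
\[
\Delta_n=\min\big\{n\eta B,\ B^{-1/2}(\eta B)^{1-2/p}\big\}.
\]

\begin{theorem}\label{thm:main}
Let $p\in[4,\infty]$. Suppose that $\ell=8$, or that $\ell=4$ and $\eta=O(\sqrt n)$. Then $\T\rightsquigarrow N(0,1)$ for every admissible sequence if and only if
\begin{equation}\label{eq:iff}
n^2B\to\infty\quad\text{and}\quad\Delta_n\to0 .
\end{equation}
\end{theorem}

The two terms of $\Delta_n$ describe two ways in which dependence becomes harmless. The first bounds, up to a constant, the expected number of neighbouring pairs whose regressors are within a bandwidth of each other. If it vanishes, no such pair enters the statistic. The second bounds the total contribution of these pairs relative to the standard error. Substituting powers of $n$ gives \eqref{eq:phase}.

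For any $\eta=o(n)$, the choice $B=n^{-3/2}\eta^{-1/2}$ satisfies \eqref{eq:iff}. At the other extreme, if $p=4$ and $nB\to\infty$, condition \eqref{eq:iff} fails even for $\eta=2$. The next theorem shows that the failure is as severe as it can be.

\begin{theorem}\label{thm:lower}
Let $p\in[4,\infty]$ and $n^2B\to\infty$.
\begin{enumerate}
\item[(a)] If $\limsup\Delta_n>0$, then for all $z,\varepsilon>0$ there is an admissible sequence with $\limsup\Prob(\T>z)\ge1-\varepsilon$.
\item[(b)] If $\Delta_n\to\infty$, there is an admissible sequence with $\T\to_p\infty$.
\end{enumerate}
In both cases the regressors are i.i.d.\ uniform on a cube and the sample consists of independent clusters. The conclusions hold for every root-$n$ consistent $\hat\gamma$, including least squares in a linear model.
\end{theorem}

\subsection{Rate of normal approximation}
For bounded errors we can also quantify the approximation. Let
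\[
I_n=\sum_{i\ne k}u_iu_kK_{ik},\qquad \sigma_n^2=2\sum_{i\ne k}\E u_i^2u_k^2K_{ik}^2,\qquad
\delta_n=\eta\sqrt B+\frac1{n\sqrt B}.
\]

\begin{theorem}\label{thm:rate}
Let Assumptions~\ref{as:dep}--\ref{as:reg} hold with $p=\infty$ and $\ell=8$, and let $\delta_n\le1$. Then
\[
\dW\big(I_n/\sigma_n,N(0,1)\big)\lesssim\delta_n .
\]
There are such models in which the distance is at least $c\eta\sqrt B$. For the uniform kernel, there are also such models in which it is at least $c/(n\sqrt B)$.
\end{theorem}

The bound is smallest at $B=(n\eta)^{-1}$, where it is of order $\sqrt{\eta/n}$.

\subsection{Power}
The small bandwidths allowed by Theorem~\ref{thm:main} still give a consistent test.

\begin{proposition}\label{prop:power}
Let $Y_i=g(Z_i,\gamma_0)+a_n\psi(Z_i)+u_i$, where $(u_i,Z_i)$ and $\hat\gamma$ are admissible, $\ell$ is as in Theorem~\ref{thm:main}, and \eqref{eq:iff} holds. Suppose that the regressors have a common fixed density $f$, and that $\psi$ is bounded with $\int\psi^2f>0$. If $a_n=O(1)$ and $a_n^2n\sqrt B\to\infty$, then $\T\to_p\infty$.
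\end{proposition}

With bounded errors, any such deviation with $|a_n|\gg\sqrt{\eta/n}$ is detected at the valid bandwidth $B=(a_n^2n\eta)^{-1}$.

\section{Application: two-way clustering}\label{sec:twoway}
\subsection{Valid bandwidths}
Set $\alpha_p=3/2$ for $4\le p\le8$, $\alpha_p=(p-2)/(p-4)$ for $8<p<\infty$, and $\alpha_\infty=1$.

\begin{corollary}\label{cor:two}
In Example~\ref{ex:two} with $\ell=4$, we have $\T\rightsquigarrow N(0,1)$ for every admissible sequence if and only if $n^{-2}\ll B\ll n^{-\alpha_p}$. If $nB\to\infty$, there is an admissible sequence with bounded errors for which $\T\to_p\infty$.
\end{corollary}

Liu (2026) bounds the joint densities of up to four regressors. For two-way clustering this order is exactly the right one.

\begin{theorem}\label{thm:three}
In Example~\ref{ex:two}, let $n^{-2}\ll B\ll n^{-1}$. There is a sequence, admissible with $p=\infty$ and $\ell=3$, in which any three observations are i.i.d.\ and
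\[
\T\rightsquigarrow N(0,1+\vartheta)
\]
for every root-$n$ consistent $\hat\gamma$. Here $\vartheta\in(0,1]$ is a constant, equal to one for the uniform kernel.
\end{theorem}

With the uniform kernel, a nominal $5\%$ test then has limiting size of about $12\%$. Together with Corollary~\ref{cor:two}, the theorem shows that no bandwidth sequence is valid for all two-way clustered models if only densities up to order three are bounded.

The regressors in this example come from simple tabulation hashing, a known source of variables that are three-wise but not four-wise independent (see P\u{a}tra\c{s}cu and Thorup, 2012). The errors are products of row and column effects, as in the degenerate case of Menzel (2021).

\subsection{Heteroskedasticity in the simulation design}
The models behind Theorem~\ref{thm:lower} are tailored to the bandwidth. The following one is not. For $\sigma\equiv1$ it is the two-way design simulated by Liu (2026), on a square array.

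\begin{proposition}\label{prop:sim}
For $r,c\le J$ and $n=J^2$, let
\[
Y_{rc}=1+Z_{rc}+\sigma(Z_{rc})(\xi_r+\xi_c')/\sqrt2,
\]
where $Z_{rc}\sim N(0,25)$ and $\xi_r,\xi'_c\sim N(0,1)$ are all independent. Let $\sigma$ be bounded and not almost everywhere constant, and fit the linear model by least squares. If $b\to0$ and $nb\to\infty$, then $\T\to_p\infty$, although the null hypothesis is true.
\end{proposition}

The realised row and column effects add a random multiple of $\sigma(z)$, of order $n^{-1/4}$, to the regression curve. When $\sigma$ is constant, the intercept absorbs this term. Otherwise the test mistakes it for misspecification.

\section{Conclusion}\label{sec:conclusion}
Under our assumptions, \eqref{eq:iff} is the exact limit of the robustness of the kernel specification test to unobserved dependence. It allows neighbourhoods of any size $o(n)$, but those of order $\sqrt n$ or more need bandwidths smaller than the conventional theory permits. Two questions remain open. We do not know whether densities up to order four suffice when $\eta\gg\sqrt n$, and we have not treated data-driven bandwidths.

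\section*{References}
{\small\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Barbour, A.\,D., Karo\'nski, M. and Ruci\'nski, A. (1989). A central limit theorem for decomposable random variables with applications to random graphs. \emph{J. Combin. Theory B} 47, 125--145.
\item Cai, Z.-J., Shao, Q.-M. and Zhang, Z.-S. (2026). Refined Berry--Esseen bounds under local dependence. arXiv:2602.02217.
\item Cattaneo, M.\,D., Crump, R.\,K. and Jansson, M. (2014). Small bandwidth asymptotics for density-weighted average derivatives. \emph{Econometric Theory} 30, 176--200.
\item de Jong, P. (1987). A central limit theorem for generalized quadratic forms. \emph{Probab. Theory Related Fields} 75, 261--277.
\item Fan, Y. and Li, Q. (1996). Consistent model specification tests: omitted variables and semiparametric functional forms. \emph{Econometrica} 64, 865--890.
\item Fan, Y. and Li, Q. (1999). Central limit theorem for degenerate U-statistics of absolutely regular processes with applications to model specification testing. \emph{J. Nonparametr. Stat.} 10, 245--271.
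\item Graham, B.\,S., Niu, F. and Powell, J.\,L. (2024). Kernel density estimation for undirected dyadic data. \emph{J. Econometrics} 240, 105336.
\item Gupta, A. and Qu, X. (2024). Consistent specification testing under spatial dependence. \emph{Econometric Theory} 40, 278--319.
\item Hall, P. (1984). Central limit theorem for integrated square error of multivariate nonparametric density estimators. \emph{J. Multivariate Anal.} 14, 1--16.
\item Hounyo, U., Lin, J. and Song, X. (2026). Specification testing for dyadic regression models. arXiv:2607.26366.
\item Jammalamadaka, S.\,R. and Janson, S. (1986). Limit theorems for a triangular scheme of U-statistics with applications to inter-point distances. \emph{Ann. Probab.} 14, 1347--1358.
\item Janisch, M. and Leh\'ericy, T. (2024). Berry--Esseen-type estimates for random variables with a sparse dependency graph. \emph{J. Theoret. Probab.} 37, 3627--3653.
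\item Liu, W. (2026). Normal approximation for U-statistics with cross-sectional dependence. \emph{J. Econometrics} 258, 106325. arXiv:2411.16978.
\item Menzel, K. (2021). Bootstrap with cluster-dependence in two or more dimensions. \emph{Econometrica} 89, 2143--2188.
\item P\u{a}tra\c{s}cu, M. and Thorup, M. (2012). The power of simple tabulation hashing. \emph{J. ACM} 59, Article 14.
\item Rio, E. (2017). \emph{Asymptotic Theory of Weakly Dependent Random Processes}. Springer.
\item Robinson, P.\,M. (1983). Nonparametric estimators for time series. \emph{J. Time Series Anal.} 4, 185--207.
\item Ross, N. (2011). Fundamentals of Stein's method. \emph{Probab. Surv.} 8, 210--293.
\item Tsyawo, E.\,S. (2026). Limit theory for U-statistics under clustered and weakly dependent data. arXiv:2608.18443.
\item Zheng, J.\,X. (1996). A consistent test of functional form via nonparametric estimation techniques. \emph{J. Econometrics} 75, 263--289.
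\end{list}}

\appendix
\section{Proofs}
Write
\[
\lambda=n^2B,\qquad x=\eta\sqrt B,\qquad \zeta=B^{-1/2}(\eta B)^{1-2/p}.
\]
Then $\delta_n=x+\lambda^{-1/2}$ and $\eta/n=x\lambda^{-1/2}\le\delta_n^2/4$. We always have $x^2\le n\eta B$. If $\zeta\le1$ and $B\le1$, then $\eta B\le1$ and so $x\le\zeta$. Hence \eqref{eq:iff} implies $\delta_n\to0$.

We use two standard tools. The first is Berbee's lemma (Rio, 2017, Lemma 5.1): a random vector has a copy that is independent of a given $\sigma$-algebra and differs from the original with probability equal to their $\beta$-mixing coefficient. The second is Stein's bound (Ross, 2011): $\dW(W,N(0,1))$ is at most the supremum of $|\E[\varphi'(W)-W\varphi(W)]|$ over functions with $|\varphi|,|\varphi'|,|\varphi''|\le2$.

\subsection{Lemmas}
A \emph{list} of $q\le4$ pairs is a vector $(i_1,k_1,\dots,i_q,k_q)$ with $i_a\not\sim k_a$ for all $a$. Its distinct nodes carry two graphs. The \emph{neighbour graph} has the links given by $\sim$, and the \emph{kernel graph} has the edges $\{i_a,k_a\}$. The components of the neighbour graph are called \emph{blocks}. The \emph{size} of a block is the number of positions it occupies in the list, and a position is \emph{free} if its block has size one.

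Let $t$ be the number of blocks, $v$ the number of distinct nodes, and $w$ the number of components of the kernel graph. Then $v\ge t$ and $v\ge2w$. We use three facts repeatedly.
\begin{enumerate}
\item[(F1)] There are $O(n^t\eta^{v-t})$ lists with given $t$ and $v$. To count them, choose a root in each block and follow a spanning tree.
\item[(F2)] The law of the observations in a list is within $O(n^{-8})$ in total variation of the law that makes the blocks independent. This follows by decoupling a smallest block repeatedly. For bounded integrands, the error summed over all lists is $O(1)$. Under the decoupled law, a product has mean zero if it contains a factor $u_l$ at a free position, because $\E[u_l\mid Z_l]=0$.
\item[(F3)] If $j$ edges form a forest on nodes whose regressors have a bounded joint density, then the product of their kernel factors has mean $O(B^j)$. To see this, bound the density and integrate out the leaves one at a time. In particular, two different edges give $O(B^2)$ when $\ell\ge4$.
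\end{enumerate}

Call a list \emph{paired} if $t=v=q=2w$. For $q\in\{2,3,4\}$, let $\Sigma_q$ be the sum of $\E\prod_aK_{i_ak_a}$ over the lists of $q$ pairs that are not paired and have $t\le q$. For $q=4$ we include only lists with no free position.

\begin{lemma}\label{lem:count}
Let Assumptions~\ref{as:dep} and~\ref{as:reg} hold.
\begin{enumerate}
\item[(a)] If $\ell=8$ and $\delta_n\le1$, then $\Sigma_2\lesssim\lambda\delta_n^2$, $\Sigma_3\lesssim\lambda^{3/2}\delta_n$ and $\Sigma_4\lesssim\lambda^2\delta_n^2$.
\item[(b)] If $\ell=4$, $\eta=O(\sqrt n)$ and $\delta_n\to0$, then $\Sigma_q=o(\lambda^{q/2})$ for $q=2,3,4$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A spanning forest of the kernel graph has $v-w$ edges. By (F1) and (F3), the lists with given $(t,v,w)$ contribute at most a constant times
\begin{equation}\label{eq:count}
n^t\eta^{v-t}B^{v-w}
=\lambda^{q/2}\,(\lambda^{-1/2})^{q-t}\,x^{v-t}\,(\sqrt B)^{v-2w}
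\le\lambda^{q/2}\delta_n^{\,e},
\end{equation}
where $e=(q-t)+(v-t)+(v-2w)$. The three summands are nonnegative, and they all vanish only for paired lists. Since $e$ has the parity of $q$, the claim follows.

(b) If every block has at most four distinct nodes, the decoupled regressors have a bounded joint density. By (F2), the bound \eqref{eq:count} then still applies, up to a total error $O(1)$. It remains to treat lists with a \emph{large} block, meaning one with at least five distinct nodes.

\emph{Three pairs.} If $t=1$, keeping two different edges gives a total of order $n\eta^5B^2=\lambda^{3/2}x\eta^4/n^2$. Otherwise the block sizes are $(5,1)$. Integrating out the free node and then using the two other edges gives $n^2\eta^4B^3=\lambda^{3/2}x^3\eta/n$. Both totals are $o(\lambda^{3/2})$.

\emph{Four pairs, two blocks.} The sizes are $(6,2)$ or $(5,3)$. A block of size two contains no kernel edge, so there are two possibilities.
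\begin{itemize}
\item The large block contains two pairs, and some edge joins it to the small block. The two pairs are different edges, because the block is large. We integrate the joining edge over its endpoint in the small block and apply (F3) to these two edges.
\item The large block has size five and contains one pair. That pair and two of the joining edges form a forest with four nodes in the large block.
\end{itemize}
In either case the decoupled mean is $O(B^3)$. The total is of order $n^2\eta^6B^3=\lambda^2x^2\eta^4/n^2=o(\lambda^2)$.

\emph{Four pairs, one block.} Lists with $v\le6$ contribute $O(n\eta^5B^2)$. For $v\in\{7,8\}$, define
\[
R_{hj}=\sum_{l\in\nb_h\setminus\{j\}}K_{jl},\qquad y=1+6\bar K+\eta B^{1/3}.
\]
In the expansion of $R_{hj}^3$, the terms with a repeated index sum to at most $3\bar KR_{hj}^2$. This is at most $R_{hj}^3/2$ when $R_{hj}>y$. The other terms involve four distinct nodes, so (F3) gives $\E R_{hj}^3\ind{R_{hj}>y}\lesssim\eta^3B^3\le y^3B^2$. Thus, if $\Pi$ is the product of the kernel factors of two different edges, splitting according to whether $R_{hj}>y$ yields
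\begin{equation}\label{eq:leaf}
\E[\Pi R_{hj}^a]\lesssim y^aB^2,\qquad a=1,2.
\end{equation}

If $v=7$, a spanning tree of the neighbour graph has a leaf that occupies only one position. Summing over this leaf produces a factor at most $R_{hj}$, where $h$ is its parent and $j$ is its partner in the kernel graph. The other six nodes can be chosen in $O(n\eta^5)$ ways. By \eqref{eq:leaf}, the total is $O(n\eta^5yB^2)$.

Suppose next that $v=8$ and the neighbour graph is a path. Discard the kernel edge at the second node of the path. The first node is not its partner, since the two are neighbours, and it is free in the remaining list. We decouple it, integrate it out, and apply (F3) to the last two edges. The total is $O(n\eta^7B^3+1)$.

If $v=8$ and the neighbour graph is not a path, it has a spanning tree with two leaves that are not partners. Indeed, if some degree is at least three, there is a spanning tree with at least three leaves. Otherwise the graph is a cycle, and deleting a link leaves two ends that are neighbours. Summing over the two leaves produces a factor at most $R_{hj}R_{h'j'}\le R_{hj}^2+R_{h'j'}^2$, and two different edges remain. By \eqref{eq:leaf}, the total is $O(n\eta^5y^2B^2)$.

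After division by $\lambda^2$, the one-block contributions are at most a constant times
\[
n^{-3}\big(\eta^5+x^2\eta^5+x^{4/3}\eta^{17/3}\big)+\lambda^{-2}.
\]
This tends to zero because $\eta=O(\sqrt n)$.
\end{proof}

\begin{lemma}\label{lem:stein}
Let Assumptions~\ref{as:dep}--\ref{as:reg} hold with $p=\infty$. Put $H_{ik}=u_iu_kK_{ik}\ind{i\not\sim k}$, $S=\sum_{i,k}H_{ik}$ and $s^2=2\sum_{i,k}\E H_{ik}^2$. In both cases of Lemma~\ref{lem:count} we have $s^2\asymp\lambda$. The distance $\dW(S/s,N(0,1))$ is $O(\delta_n)$ in case (a) and $o(1)$ in case (b).
\end{lemma}

\begin{proof}
For $i\not\sim k$, decoupling gives $\E H_{ik}^2\asymp B$, since $B\ge n^{-2}$. As $\eta\le n/4$, it follows that $s^2\asymp\lambda$. Define
\[
G_i=\sum_kH_{ik},\qquad
D_i=S-\sum_{j,l\notin\nb_i}H_{jl}=\sum_{j\in\nb_i}\sum_l\omega_{il}H_{jl},\qquad
V=\sum_iG_iD_i,
\]
where $\omega_{il}=2-\ind{l\sim i}$. The variable $S-D_i$ depends only on observations outside $\nb_i$. Decoupling $X_i$ therefore gives $\E[H_{ik}\varphi((S-D_i)/s)]=O(n^{-8})$. Stein's bound and a Taylor expansion around $S/s$ yield
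\[
\dW(S/s,N(0,1))\lesssim A_1+A_2+n^{-6}/s,
\]
where $A_1=s^{-2}\E|V-s^2|$ and $A_2=s^{-3}\sum_i\E|G_i|D_i^2$.

\paragraph{Bound on $A_1$.}
Expand $V=\sum_{i\sim j}\sum_{k,l}\omega_{il}H_{ik}H_{jl}$. In $\E V$ and $\E V^2$, the lists with a free position contribute $O(1)$ by (F2). All other lists have $t\le q$.

In a paired list each block is a single node, so $i\sim j$ forces $i=j$. Each component of the kernel graph has two nodes, so also $k=l$. Hence $\E V=s^2+O(\Sigma_2+1)$.

Likewise, the paired lists in $\E V^2$ give $4\sum\E H_{ik}^2H_{i'k'}^2$, summed over quadruples in which no two nodes are neighbours. These expectations factorise by (F2), and only $O(n^3\eta)$ quadruples are excluded. Therefore
\[
\E V^2=s^4+O(n^3\eta B^2+\Sigma_4+1).
\]
Since $n^3\eta B^2=\lambda^2\eta/n\le\lambda^2\delta_n^2$ and $1\le\lambda\delta_n^2$, we obtain
\[
A_1^2\lesssim\delta_n^2+\Sigma_2/\lambda+\Sigma_4/\lambda^2 .
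\]

\paragraph{Bound on $A_2$.}
Use $|G_i|\lesssim\sum_{k\not\sim i}K_{ik}$ and then expand $D_i^2$. The terms are bounded multiples of $\E K_{ik}H_{jl}H_{j'l'}$, with $i,j,j'$ in one block. Those in which $l$ or $l'$ is free contribute $O(1)$. The others have $t\le3$, and a list of three pairs is never paired. Thus $A_2\lesssim(\Sigma_3+1)/\lambda^{3/2}$. Lemma~\ref{lem:count} completes the proof.
\end{proof}

Let $L_n=\lambda^{1/p}$. Call an array $a_i=a_i(X_i)$ \emph{tame} if $|a_i|\lesssim L_n$ and, when $p<\infty$, $\E[|a_i|^p\mid Z_i]\lesssim1$. Call it \emph{centred} if $\E[a_i\mid Z_i]=0$. Put
\[
Q(a,a')=\sum_{i\not\sim k}a_ia'_kK_{ik}.
\]

\begin{lemma}\label{lem:second}
Let Assumptions~\ref{as:dep} and~\ref{as:reg} hold with $\ell\ge4$, and assume \eqref{eq:iff}.
\begin{enumerate}
\item[(a)] If $a,a'$ are tame and centred, and $\E[a_i^2\mid Z_i]\le\varepsilon$, then $\E Q(a,a')^2\lesssim\lambda(\varepsilon+\Delta_n^2)+1$.
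\item[(b)] If $a$ is tame and centred, and $a'$ is bounded, then $\E Q(a,a')^2\lesssim\lambda+\lambda^2\eta/n$.
\item[(c)] If $a$ is bounded, then $\Var\sum_{i\not\sim k}a_ia_kK_{ik}^j=o(\lambda^2)$ for $j=1,2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Expand the square over lists $(i,k,j,l)$. Since $L_n^4\le\lambda$, the decoupling errors sum to $O(n^4\lambda n^{-8})=o(1)$. The terms with $\{i,k\}=\{j,l\}$ contribute $O(\lambda\varepsilon)$ in (a) and $O(\lambda)$ in (b).

For different edges we claim that
\begin{equation}\label{eq:holder}
\E|a_ia_k'a_ja_l'|K_{ik}K_{jl}\lesssim B^2\min\{\lambda,B^{-2/p}\}.
\end{equation}
The first bound follows from $L_n^4\le\lambda$ and (F3). The second is immediate for $p=\infty$. For $p<\infty$, decoupling gives $\E|a_ia_k'|^pK_{ik}\lesssim B+\lambda^2n^{-8}\lesssim B$. H\"older's inequality with exponents $p$, $p$ and $p/(p-2)$ then bounds the left side of \eqref{eq:holder} by $CB^{1/p}B^{1/p}(B^2)^{1-2/p}$, as claimed.

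There are $O(n^2\eta^2)$ lists with at most two blocks. By \eqref{eq:holder}, those with different edges contribute at most a constant times
\[
\lambda\min\{(n\eta B)^2,\ \eta^2B^{1-2/p}\}\le\lambda\Delta_n^2,
\]
because $\eta^2B^{1-2/p}=\zeta^2x^{4/p}$ and $x\le1$ eventually. Every other list has a free position, which proves (a).

In (b), the only further lists that survive decoupling have blocks $\{i,j\},\{k\},\{l\}$. There are $O(n^3\eta)$ of them. Integrating out $Z_k$ and $Z_l$ bounds each by $O(B^2)$, and $n^3\eta B^2=\lambda^2\eta/n$.

In (c), the covariance of two summands is $O(n^{-8})$ unless a node of one pair is a neighbour of a node of the other. The variance is therefore $O(\lambda+n^3\eta B^2)=o(\lambda^2)$.
\end{proof}

\subsection{Sufficiency in Theorem~\ref{thm:main}}
Let $\rho=|\hat\gamma-\gamma_0|$ and $\tau_i=g(Z_i,\hat\gamma)-g(Z_i,\gamma_0)$. Then $\hat u_i=u_i-\tau_i$ and $\rho\to_p0$, and $\max_i|\tau_i|\le C\rho$ with probability tending to one. Put $U_i=1+|u_i|$.

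\paragraph{Step 1: neighbouring pairs.}
Let $A=\sum_{i\sim k,\,i\ne k}U_iU_kK_{ik}$. Since $K$ has compact support, $\Prob(A>0)\lesssim n\eta B$.

Also $A\le\sum_iU_i^2R_i$, where $R_i=\sum_{k\in\nb_i\setminus\{i\}}K_{ik}$. By (F3), $\E R_i+\E R_i^2\lesssim\eta B+\eta^2B^2\lesssim\eta B$. The exponent $p/(p-2)$ lies in $[1,2]$, so $\E R_i^{p/(p-2)}\lesssim\eta B$. H\"older's inequality gives
\[
\E A\lesssim n(\eta B)^{1-2/p}=\zeta\sqrt\lambda .
\]
The two bounds together show that $\Prob(A>\varepsilon\sqrt\lambda)\lesssim\Delta_n/\varepsilon$ for $0<\varepsilon\le1$. Hence $A=o_p(\sqrt\lambda)$.

\paragraph{Step 2: truncation at a growing level.}
For $L\ge1$ define
\[
u_i^L=u_i\ind{|u_i|\le L}-\E[u_i\ind{|u_i|\le L}\mid Z_i].
\]
Put $\bar u_i=u_i^{L_n}$ if $p<\infty$, and $\bar u_i=u_i$ otherwise. The array $\bar u$ is tame and centred, $|\bar u_i|\lesssim U_i$, and $\E[|u_i-\bar u_i|\mid Z_i]\lesssim\lambda^{1/p-1}\le\lambda^{-3/4}$.

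For $i\not\sim k$, the variable $|u_i-\bar u_i|U_kK_{ik}$ has a bounded second moment before and after decoupling, because $p\ge4$. Berbee's lemma and the Cauchy--Schwarz inequality give
\[
\sum_{i\not\sim k}\E|u_i-\bar u_i|U_kK_{ik}\lesssim n^2(\lambda^{-3/4}B+n^{-4})=o(\sqrt\lambda).
\]
Together with Step 1, this shows that the arrays
\[
(\hat u_i\hat u_kK_{ik})_{i\ne k}\quad\text{and}\quad
\big((\bar u_i-\tau_i)(\bar u_k-\tau_k)K_{ik}\ind{i\not\sim k}\big)_{i\ne k}
\]
have a sum of absolute differences that is $o_p(\sqrt\lambda)$. Their Euclidean distance is no larger. We may therefore use the second array in both the numerator and the denominator of \eqref{eq:T}, at a cost of $o_p(\sqrt\lambda)$ in each.

\paragraph{Step 3: estimation error.}
Let $\dot g_k$ be the gradient of $g(Z_k,\cdot)$ at $\gamma_0$. Taylor's theorem and Lemma~\ref{lem:second}(b), applied to each coordinate of $\dot g$, give
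\begin{align*}
|Q(\bar u-\tau,\bar u-\tau)-Q(\bar u,\bar u)|
&\lesssim\rho\,|Q(\bar u,\dot g)|+\rho^2Q(1+|\bar u|,1)\\
&=O_p\big(\sqrt{\lambda\eta/n}+\lambda\eta/n\big).
\end{align*}
This is $o_p(\sqrt\lambda)$, since $\lambda\eta/n=x\sqrt\lambda$. Removing $\tau$ from the denominator changes it by at most $C\rho\,Q(1+\bar u^2,1)^{1/2}=o_p(\sqrt\lambda)$.

\paragraph{Step 4: truncation at a fixed level.}
If $p=\infty$, Lemmas~\ref{lem:stein} and~\ref{lem:second}(c) now finish the proof. Otherwise fix a large $L$. For large $n$, the arrays $\bar u\pm u^L$ are tame and centred, with constants independent of $L$, and $\E[(\bar u_i-u_i^L)^2\mid Z_i]\lesssim L^{-2}$. By symmetry,
\[
Q(\bar u,\bar u)-Q(u^L,u^L)=Q(\bar u-u^L,\bar u+u^L).
\]
Lemma~\ref{lem:second}(a), and decoupling for the second term below, give
\[
\limsup_n\frac1\lambda\E\Big[\{Q(\bar u,\bar u)-Q(u^L,u^L)\}^2+\sum_{i\not\sim k}(\bar u_i\bar u_k-u_i^Lu_k^L)^2K_{ik}^2\Big]\le CL^{-2}.
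\]
The errors $u_i^L$ satisfy Assumption~\ref{as:err} with $p=\infty$, and their $s^2/\lambda$ is bounded away from zero uniformly in large $L$. By Lemmas~\ref{lem:stein} and~\ref{lem:second}(c),
\[
Q(u^L,u^L)/s\rightsquigarrow N(0,1),\qquad 2\sum_{i\not\sim k}(u_i^Lu_k^LK_{ik})^2/s^2\to_p1 .
\]
Letting $n\to\infty$ and then $L\to\infty$ proves that $\T\rightsquigarrow N(0,1)$. \qed

\subsection{Proof of Theorem~\ref{thm:lower} and necessity in Theorem~\ref{thm:main}}\label{app:lower}
\paragraph{The model.}
Fix $\theta\in(0,1]$ and $\Lambda\ge1$. Let the $Z_i$ be i.i.d.\ uniform on $[0,\theta]^d$. Divide this cube into $M\asymp\theta^d/B$ congruent cubic cells, with side between $r_0b/2$ and $r_0b$. Two points in one cell have $K_{ik}\ge k_0$. Call two cells \emph{near} if they contain points at which $K_{ik}>0$. Each cell is near at most $C_0$ cells, where $C_0$ depends only on $K$.

Put $h=\min\{\eta,\lceil M^{3/4}\rceil\}$, $\pi=h/M$ and $L=\Lambda\pi^{-1/p}$. Then $\pi\to0$, so $L^2\pi\le1$ eventually. Partition the nodes into at most $2n/h$ clusters of size at most $h$, with at least half of the nodes in clusters of size exactly $h$.

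A \emph{group} $F$ is the set, possibly empty, of nodes of a given cluster whose regressors fall in a given cell. Attach an independent fair sign $\xi_F$ to each combination of cluster and cell. For $i\in F$, set
\[
u_i=\begin{cases}\xi_F,&|F|=1,\\ L\xi_F,&|F|\ge2.\end{cases}
\]
The clusters are independent, $|u_i|\ge1$, and $u_i$ has mean zero given all the regressors. Given $Z_i$, node $i$ shares its group with probability at most $\pi$. Thus $\E[|u_i|^p\mid Z_i]\le1+\Lambda^p$, or $|u_i|\le\Lambda$ if $p=\infty$. Assumptions~\ref{as:dep}--\ref{as:reg} hold for every $\ell$.

\paragraph{Pairs within a group.}
Let $N=\sum_F|F|(|F|-1)$. Then $\E N\ge n\pi/4$. The events that two nodes share a cell are pairwise independent over unordered pairs, so $\Var N\le2\E N$ and
\[
\Prob(N<n\pi/8)\le32/(n\pi).
\]
Pairs within groups contribute at least $k_0L^2N$ to $I_n$.

\paragraph{Pairs between groups.}
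Put $W_F=(\sum_{i\in F}|u_i|)^2\le|F|+2L^2|F|(|F|-1)$. The factorial moments of the multinomial distribution give $\E W_F\le3\pi$, and $\E W_FW_{F'}\le9\pi^2$ for distinct groups. Let $\Omega$ be the sum of $W_FW_{F'}$ over distinct groups in near cells, and let $\nu=n/\sqrt M\to\infty$. Then
\[
\E\Omega\le(2n/h)^2\,C_0M\cdot9\pi^2=36C_0\nu^2 .
\]
Given the regressors, the contribution to $I_n$ of pairs in different groups has mean zero and variance at most $2\bar K^2\Omega$. Moreover $\sum_{i\ne k}u_i^2u_k^2K_{ik}^2\le\bar K^2(L^4N+\Omega)$.

\paragraph{Estimation error.}
There are at most $2n/\pi$ groups. For bounded $\phi$, it follows that $\E(\sum_iu_i\phi(Z_i))^2\lesssim\sum_F\E W_F\lesssim n$. So least squares in a linear model is root-$n$ consistent.

Now take any root-$n$ consistent estimator, and let $R_F$ count the observations in cells near that of $F$. Given that one or two specified nodes lie in $F$, this count is at most two plus a binomial variable with mean at most $C_0n/M$. Hence $\E W_FR_F^j\lesssim\pi(1+n/M)^j$ for $j=1,2$. Averaging over the signs in the first line, we obtain
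\begin{align*}
\E\Big|\sum_{i\ne k}u_i\dot g_kK_{ik}\Big|^2&\lesssim\sum_F\E W_FR_F^2\lesssim n(1+n/M)^2,\\
\E\sum_{i\ne k}(1+|u_i|)K_{ik}&\lesssim\sum_F\E W_FR_F\lesssim n(1+n/M).
\end{align*}
By Taylor's theorem, estimation changes the numerator by $O_p(1+n/M)=o_p(\nu)$. With probability tending to one, we also have $|\hat u_i|\le2|u_i|$ for all $i$.

\paragraph{Conclusion.}
By Markov's inequality there is a constant $C_\varepsilon$, depending only on $\varepsilon$ and $K$, with the following property. With probability at least $1-\varepsilon/2-32/(n\pi)-o(1)$, we have $N\ge n\pi/8$, the numerator of $\T$ is at least $k_0L^2N-C_\varepsilon\nu$, and its denominator is at most $C_\varepsilon(L^2\sqrt N+\nu)$. On this event $L^2N/\nu\ge\Lambda^2\sqrt M\pi^{1-2/p}/8$.

Therefore $\Prob(\T>z)\ge1-\varepsilon-o(1)$ as soon as both
\begin{equation}\label{eq:both}
n\pi\quad\text{and}\quad\Lambda^2\sqrt M\,\pi^{1-2/p}
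\end{equation}
exceed a constant depending only on $\varepsilon$, $z$ and $K$.

If $h<\eta$, these quantities are at least $nM^{-1/4}$ and $M^{1/4}$, and both diverge. If $h=\eta$, they are at least $c\theta^{-d}n\eta B$ and $c\Lambda^2\zeta$, with $c$ depending only on $K$; here we use $p\ge4$. For (a), take a subsequence on which $\Delta_n$ is bounded away from zero, and choose $\theta$ small and $\Lambda$ large. For (b), take $\theta=\Lambda=1$. This proves Theorem~\ref{thm:lower}.

To complete Theorem~\ref{thm:main}, suppose that $\lambda$ is bounded along a subsequence. Take i.i.d.\ uniform regressors and independent fair signs as errors. All the $K_{ik}$ with $i\ne k$ vanish with probability at least $\prod_{j<n}(1-CjB)$, which is bounded away from zero along the subsequence. Thus $\T$ keeps an atom at zero and has no normal limit. \qed

\subsection{Proofs of Theorem~\ref{thm:rate} and Proposition~\ref{prop:power}}
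\begin{proof}[Proof of Theorem~\ref{thm:rate}]
With $S$ and $s$ from Lemma~\ref{lem:stein}, (F3) gives $\E|I_n-S|\lesssim n\eta B=x\sqrt\lambda$ and $0\le\sigma_n^2-s^2\lesssim n\eta B\le\lambda\delta_n^2$. The upper bound follows from that lemma.

For the first lower bound, use the model of Section~\ref{app:lower} with $\theta=1$, $h=\eta$ and $L=1$. Then $\E I_n\ge k_0\E N\gtrsim n\eta B$ and $\sigma_n^2\asymp\lambda$. The distance is at least $\E I_n/\sigma_n\gtrsim x$.

For the second, take i.i.d.\ uniform regressors, independent fair signs and the uniform kernel. Then $I_n/\sigma_n$ lies on a lattice with spacing of order $\lambda^{-1/2}$. The distance to this lattice is a $1$-Lipschitz function that vanishes at $I_n/\sigma_n$ and has standard normal mean of order $\lambda^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:power}]
Steps 1 and 2 above use only that the $\tau_i$ are bounded, so they apply with $\tau_i-a_n\psi(Z_i)$ in place of $\tau_i$. The denominator is therefore $O_p(\sqrt\lambda)$. Up to $o_p(\sqrt\lambda)$, the numerator is
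\[
Q(\bar u-\tau,\bar u-\tau)+2a_nQ(\bar u-\tau,\psi)+a_n^2Q(\psi,\psi).
\]
The first term is $O_p(\sqrt\lambda)$, by Step 3 and Lemma~\ref{lem:second}(a). The second is $O_p(|a_n|\sqrt\lambda+|a_n|\lambda\sqrt{\eta/n})$, by Lemma~\ref{lem:second}(b) and Assumption~\ref{as:fit}. Both are $o_p(a_n^2\lambda)$, because $a_n^2\sqrt\lambda\to\infty$ and $\eta/n=x/\sqrt\lambda$. By Lemma~\ref{lem:second}(c) and the continuity of translation in $L^2$, the third term is $a_n^2\lambda(\int\psi^2f^2+o_p(1))$.
\end{proof}

\subsection{Proofs for two-way clustering}
\begin{proof}[Proof of Corollary~\ref{cor:two}]
For $\eta\asymp\sqrt n$ we have
\[
\Delta_n\asymp\min\{n^{3/2}B,\ n^{1/2-1/p}B^{1/2-2/p}\}.
\]
This tends to zero exactly when $B\ll n^{-\alpha_p}$, and for $p=\infty$ it diverges when $nB\to\infty$. Sufficiency follows from Theorem~\ref{thm:main}. For the other claims, use Section~\ref{app:lower} with $J$ in place of $\eta$, and form the clusters by splitting each row.
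\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
Place $M=2^k\asymp1/B$ cubes of side $r_0b$ in $[0,1]^d$, far enough apart that the kernel vanishes between different cubes. Label them by $\mathbb F_2^k$. Give the rows and columns independent uniform labels $A_r,A'_c\in\mathbb F_2^k$ and independent fair signs $\xi_r,\xi_c'$. Put $u_{rc}=\xi_r\xi_c'$, and let $Z_{rc}$ lie in cube $A_r+A_c'$, at an independent uniform offset.

View the observations as edges of the complete bipartite graph on rows and columns. Any three edges form a forest, so any three observations are i.i.d. The marginal density is at most $1/(Mr_0^dB)$, and the overlap condition holds because $k_0^2/M\gtrsim B$. The model thus satisfies Assumptions~\ref{as:dep}--\ref{as:reg} with $p=\infty$ and $\ell=3$.

Root-$n$ estimation changes the numerator and the denominator by at most $O_p(n^{-1/2})\sum_{i\ne k}K_{ik}=O_p(\lambda/\sqrt n)$. This is $o_p(\sqrt\lambda)$ because $nB\to0$, so we may use the true errors.

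With probability $1-O(nB)$, the row labels are distinct and so are the column labels. Only the diagonals of rectangles $R=\{r,r'\}\times\{c,c'\}$ then contribute. On either diagonal, the two points share a cube exactly when
\[
\chi_R=\ind{A_r+A_{r'}+A_c'+A'_{c'}=0}
\]
equals one, and the product of their errors is $\xi_R=\xi_r\xi_{r'}\xi_c'\xi'_{c'}$.

Let $\kappa_R,\kappa_R'$ be the kernel values computed from the offsets on the two diagonals. They are i.i.d., with mean $\mu_1>0$ and second moment $\mu_2$ not depending on $n$, and they are independent of the labels and signs. The numerator and the squared denominator are
\[
P_n=2\sum_R\xi_R\chi_R(\kappa_R+\kappa'_R),\qquad
D_n^2=4\sum_R\chi_R(\kappa_R^2+\kappa_R'^2).
\]
Put $\Theta=\binom J2^2/M\asymp\lambda$. The $\chi_R$ are pairwise independent, and $O(J^6)$ pairs of rectangles share an observation. Hence $\Var D_n^2\lesssim\lambda+J^6B^2=o(\lambda^2)$, and $D_n^2=8\Theta\mu_2(1+o_p(1))$.

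To compute $\E P_n^q$, consider $q$ rectangles that together use $v$ rows and columns. Let $\varrho$ be the rank over $\mathbb F_2$ of their incidence vectors with the rows and columns. Then $v\le4\varrho$ and $\E\prod\chi_R=M^{-\varrho}$. The signs have mean zero unless each row and column is used an even number of times, which forces $v\le2q$. The contribution for given $v$ and $\varrho$ is therefore at most of order
\[
J^vB^\varrho=\lambda^{v/4}B^{\varrho-v/4}.
\]
This is $o(\lambda^{q/2})$ unless $v=2q=4\varrho$.

In that case, a basis consists of $q/2$ rectangles with disjoint rows and columns. Every other incidence vector is a sum of basis vectors and has weight four, so it equals one of them. The rectangles thus coincide in pairs. The odd moments are consequently $o(\lambda^{q/2})$, and for even $q$,
\[
\E P_n^q=(q-1)!!\,\{8\Theta(\mu_2+\mu_1^2)\}^{q/2}(1+o(1)).
\]
The method of moments gives the theorem with $\vartheta=\mu_1^2/\mu_2$. For the uniform kernel, $\kappa_R$ is constant and $\vartheta=1$.
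\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sim}]
For $i=(r,c)$, let $e_i=(\xi_r+\xi'_c)/\sqrt2$. The average $\bar e$ satisfies $n^{1/4}\bar e\sim N(0,1)$, and $\sum_ie_i^4=O_p(n)$. We condition on the $e_i$, so that the regressors are i.i.d.\ with normal density $f$.

Let $\sigma_*$ be the affine projection of $\sigma$ in $L^2(f)$, with coefficient vector $\gamma_*$. The least squares formula gives
\[
\hat\gamma-\gamma_0=\bar e\gamma_*+O_p(n^{-1/2})=\bar e(\gamma_*+o_p(1)).
\]

Take weights $a,a'\in\{e,1\}$, with averages $\bar a,\bar a'$, and functions $\phi,\psi\in\{\sigma(z),1,z\}$. The variable $\phi(Z_1)\psi(Z_2)K_{12}$ has mean $b(\int\phi\psi f^2+o(1))$ and second moment $O(b)$. Its conditional mean given either regressor has second moment $O(b^2)$. The Hoeffding decomposition therefore gives
\[
\sum_{i\ne k}a_ia_k'\phi(Z_i)\psi(Z_k)K_{ik}
=n^2b\,\bar a\bar a'\Big(\int\phi\psi f^2+o(1)\Big)
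+O_p\big(n\sqrt b+n^{3/2}b(|\bar a|+|\bar a'|)\big).
\]
Expanding the residuals, we find that the numerator of $\T$ is
\[
n^2b\,\bar e^2\Big(\int(\sigma-\sigma_*)^2f^2+o_p(1)\Big)+O_p\big(n\sqrt b+n^{5/4}b\big).
\]
The integral is positive, because a bounded non-constant function is not affine. Since $n^{1/2}\bar e^2\sim\chi_1^2$ and $nb\to\infty$, the first term has exact order $n^{3/2}b$ in probability and dominates the remainder.

With probability tending to one, $|\hat u_i|\le C(1+|e_i|+|Z_i|)$ for all $i$. Taking expectations of the resulting bound shows that the denominator is $O_p(n\sqrt b)$. As $n^{3/2}b/(n\sqrt b)=\sqrt{nb}\to\infty$, we conclude that $\T\to_p\infty$.
\end{proof}
\end{document}
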